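\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cg}{\mathsf{C}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Capacity Region of the Degraded Gaussian Relay Channel with Private Messages, an Orthogonal Relay Link and Partial Non-Causal State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the State-Dependent Relay Channel with Private Messages (SD-RCPM) when it is physically degraded and the relay reaches the destination over an orthogonal link. The source and the relay have different, partial, non-causal Channel State Information (CSI), and the relay may have none. For Gaussian channels with any number of antennas, jointly Gaussian CSI and nonsingular noise, we determine the capacity region of all three messages. Two layers of dirty paper coding are optimal, and the converse rests on a new extremal inequality. For discrete memoryless channels, we determine the capacity region when there is no source-to-relay message. For the scalar Gaussian channel with one message and CSI only at the source, we find in closed form the interval of link capacities on which the state strictly reduces capacity. It is never empty, so Costa's theorem does not extend to relaying with an uninformed relay. We also prove a strict loss for the degraded Gaussian channel with an in-band relay whose power is positive and at most an explicit threshold.
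\end{abstract}

\section{Introduction}
In a Relay Channel (RC) \cite{CE79}, an intermediate node overhears the source and assists its transmission. Adding a message from the source to the relay gives the relay broadcast channel \cite{LV07,DS06}. Adding a further message from the relay to the destination gives the Relay Channel with Private Messages (RCPM) \cite{TN07}. Akhbari, Mirmohseni and Aref \cite{AMA10} introduced the State-Dependent RCPM (SD-RCPM), in which the source and the relay each have partial Channel State Information (CSI). They derived achievable regions from Gel'fand-Pinsker (GP) coding \cite{GP80} and compress-and-forward. Their Gaussian example has an informed source and an uninformed relay, and is compared with the outer bound of the state-free channel.

The question behind this comparison is how much the state really costs. On a single Gaussian link, Dirty Paper Coding (DPC) removes it at no cost \cite{Cos83}. The same holds for the degraded Gaussian RC if the source and the relay are both informed \cite{KSS04,ZV07}. If only the source is informed, one signal must be precoded for two receivers, and their noise levels call for different DPC coefficients. The rates in \cite{AMA10,ZV07,ZV08} show a loss, but they come with no matching converse.

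Among earlier results, the bounds of Zaidi, Shamai, Piantanida and Vandendorpe \cite{ZSPV13} meet in extreme noise regimes and for some special models. The semi-deterministic RC is solved when the destination is also informed \cite{GPSO19}. The closest work is by Dikstein, Permuter and Steinberg \cite{DPS14}, on degraded channels with a finite-capacity link between the receivers. They found the capacity region for causal CSI at the source, and for non-causal CSI at \emph{both} the source and the relay. In the latter case the relay needs no precoding, so the conflict disappears. To our knowledge, non-causal CSI at the source alone has remained open, even for one message and scalar Gaussian noise.

In this paper, we solve that case for physically degraded channels with an orthogonal relay link. Theorem~\ref{th:dm} gives the discrete memoryless capacity region when there is no source-to-relay message. Theorem~\ref{th:gauss}, the main result, gives the full three-message region of the vector Gaussian channel with partial CSI and nonsingular noise. Theorem~\ref{th:loss} says exactly when the state lowers the capacity of the scalar channel. For an in-band relay we do not find the capacity, but Theorem~\ref{th:inband} proves a strict loss at every state variance when the relay power is positive and at most a threshold.

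Our coding scheme combines Steinberg's superposition of GP codes \cite{Ste05} with the use of the link in \cite{DPS14}. The auxiliary variables in the discrete converse also follow \cite{Ste05}. The main difficulty is the optimality of Gaussian auxiliaries, and the new tool is Lemma~\ref{lem:ext}, which bounds three entropy expressions at once by those of a single Gaussian law. Its proof uses the rotation of two independent copies, due to Lieb \cite{Lieb90} and to Geng and Nair \cite{GN14}, and Tikhomirov's differential equation method for characteristic functions \cite{Tik80}.

Section~\ref{sec:def} gives the model. Sections~\ref{sec:dm} and \ref{sec:gauss} treat discrete and Gaussian channels, and Section~\ref{sec:ex} works out the scalar example.

\section{Preliminaries and Definitions}\label{sec:def}
We write $X_i^j=(X_i,\ldots,X_j)$ and $X^j=X_1^j$. Logarithms are to base 2, $\Cg(x)=\frac12\log(1+x)$, and $\preceq$ is the positive semidefinite order. Typicality and the covering and packing lemmas are as in \cite{EK11}.

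An SD-RCPM \emph{with an orthogonal relay link} is a memoryless channel
\[
p(s,s_1,s_2)\,p(y_2,y_3|x_1,s)\,p(y_r|x_2).
\]
The source knows $S_1^n$ and sends $X_1$. The relay knows $S_2^n$, receives $Y_2$ and sends $X_2$. The destination receives $(Y_3,Y_r)$. The link $p(y_r|x_2)$ has capacity $C_0<\infty$, under the relay's input constraint if there is one.

The messages $W_{12}$, $W_{13}$ and $W_{23}$ are independent and uniform, with rates $R_{12}$, $R_{13}$ and $R_{23}$. The source input $X_1^n$ is a function of $(W_{12},W_{13},S_1^n)$. The relay input $X_{2,i}$ is a function of $(W_{23},Y_2^{i-1},S_2^n)$. The relay decodes $W_{12}$ from $(Y_2^n,S_2^n)$, and the destination decodes $(W_{13},W_{23})$. The capacity region is the closure of the set of rate triples for which the average error probability can be driven to zero.

The true state matters only through the channel law, so we average it out. From now on we abbreviate
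\[
X=X_1,\qquad S=S_1,\qquad Y=(Y_2,S_2).
\]
The channel is \emph{degraded} if
\[
p(y,y_3|x,s)=p(y|x,s)\,p(y_3|y).
\]

A \emph{degraded Gaussian} SD-RCPM has real vector signals with
\begin{equation}\label{eq:model}
Y=AX+BS+Z,\qquad Y_3=DY+Z_d,
\end{equation}
and the power constraint $\frac1n\sum_i\E|X_i|^2\le P_1$. Here $A,B,D$ are fixed matrices, and $S,Z,Z_d$ are independent zero-mean Gaussian vectors. We assume that $S$, $Z$ and $Z_3=DZ+Z_d$ have nonsingular covariances. An additive state with jointly Gaussian partial CSI takes the form \eqref{eq:model} after regressing the state and $S_2$ on $S_1$, with the residuals included in $Z$. The relay's CSI may be absent.

\section{Degraded SD-RCPM with Non-Causal CSI}\label{sec:dm}
In this section all alphabets are finite.

\begin{theorem}\label{th:dm}
For a degraded SD-RCPM with an orthogonal relay link, let $\Rc_1$ be the set of nonnegative triples satisfying
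\begin{align}
R_{12}&\le I(T;Y|U)-I(T;S|U),\label{eq:d1}\\
R_{12}+R_{13}&\le I(U,T;Y)-I(U,T;S),\label{eq:d2}\\
R_{13}+R_{23}&\le I(U;Y_3)-I(U;S)+C_0,\label{eq:d3}\\
R_{23}&\le C_0\label{eq:d4}
\end{align}
for some $p(u,t,x|s)$ with $|\mathcal U|\le|\mathcal X||\mathcal S|+2$ and $|\mathcal T|\le|\mathcal X||\mathcal S|$.
\begin{enumerate}
\item $\Rc_1$ is contained in the capacity region.
\item The two regions coincide on the plane $R_{12}=0$.
\item They coincide everywhere if $Y$ is a function of $(X,S)$, or if $S$ is a function of $Y$.
\end{enumerate}
In particular, the capacity for the single message $W_{13}$ is
\begin{multline*}
\max_{p(u,t,x|s)}\min\{I(U,T;Y)-I(U,T;S),\\
I(U;Y_3)-I(U;S)+C_0\}.
\end{multline*}
\end{theorem}

\begin{remark}
When $R_{12}=0$, the layer $T$ carries no message of its own. It precodes the message of the layer $U$ a second time, for the relay alone.
\end{remark}

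\textit{Proof:} The support lemma \cite{EK11} gives the cardinality bounds. First reduce $T$ for each $u$, preserving $p(x,s|u)$ and $H(S|T,u)-H(Y|T,u)$. Then reduce $U$, preserving $p(x,s)$ and the right sides of \eqref{eq:d1}--\eqref{eq:d3}. By compactness, we may pass to limits in these inequalities.

Fix a triple in $\Rc_1$. Split $W_{13}$ into a forwarded part of rate $R_f=\min\{R_{13},C_0-R_{23}\}$ and a direct part of rate $R_d=R_{13}-R_f$. By \eqref{eq:d3}, either $R_d=0$ or $R_d\le I(U;Y_3)-I(U;S)$. Multiply all rates by a factor slightly below one, so that each inequality with a positive left side becomes strict. We may assume $R_{12}+R_{13}>0$, since otherwise only the link is used.

\textit{Random Coding:} Take $R'$ slightly above $I(U;S)$ and $R''$ slightly above $I(T;S|U)$. For each $w_{13}$, draw $2^{nR'}$ centers $u^n(w_{13},k)$ from $\prod p(u_i)$. For each center and each $w_{12}$, draw $2^{nR''}$ satellites $t^n(w_{12},l|w_{13},k)$ from $\prod p(t_i|u_i)$.

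\textit{Encoding:} The source selects the first $k$ whose center is typical with $s^n$, and then the first $l$ whose satellite is typical with $(u^n,s^n)$. Both exist with high probability by the covering lemma. It generates $x^n$ from $\prod p(x_i|u_i,t_i,s_i)$. In the next block, the relay sends $w_{23}$ and the forwarded part of $w_{13}$ over the link. The extra block costs nothing as the number of blocks grows.

\textit{Decoding:} 1) The relay looks for the unique $(w_{13},w_{12})$ for which some center and satellite are typical with $y^n$. Unselected centers cause no error, with high probability, if
\[
R_{13}+R_{12}+R'+R''<I(U,T;Y).
\]
The packing lemma applies also to centers in the transmitted bin. Indeed, when another center is selected, the output equals the one obtained by deleting the given center and its satellites, and the latter output is independent of them. Wrong values of $w_{12}$ under the selected center cause no error if $R_{12}=0$ or $R_{12}+R''<I(T;Y|U)$.

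2) The destination decodes the link. If $R_d>0$, it looks for the unique direct part for which some center is typical with $y_3^n$. This succeeds if $R_d+R'<I(U;Y_3)$.

All these conditions hold by our choice of rates. Fixing a good realization of the codebook and of the encoder's randomness proves part 1.

\textit{Converse:} We use the inequality from the GP converse \cite{GP80}, \cite[Sec.~7.6]{EK11}. If $W$ is independent of the i.i.d.\ sequence $S^n$, then for any sequence $V^n$,
\begin{equation}\label{eq:gp}
I(W;V^n)\le\sum_{i=1}^n[I(G_i;V_i)-I(G_i;S_i)],
\end{equation}
where $G_i=(W,V^{i-1},S_{i+1}^n)$. Put
\[
U_i=(W_{13},Y_3^{i-1},S_{i+1}^n),\qquad T_i=(W_{12},Y^{i-1}).
\]
We omit the $o(n)$ terms from Fano's inequality.

The link output depends on the other variables only through $X_2^n$, and $I(X_2^n;Y_r^n)\le nC_0$. Also, $W_{23}$ is independent of $(W_{13},Y_3^n)$. Hence $R_{23}\le C_0$, and
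\begin{align*}
n(R_{13}+R_{23})&\le I(W_{13};Y_3^n)+nC_0\\
&\le\sum_i[I(U_i;Y_{3,i})-I(U_i;S_i)]+nC_0.
\end{align*}

By degradedness, $W_{13}\to Y^n\to(Y_3^n,Y_r^n)$ is a Markov chain. Thus both source messages can be decoded from $Y^n$. Apply \eqref{eq:gp} with $W=(W_{12},W_{13})$ and $V=(Y,Y_3)$, so that $G_i=(U_i,T_i)$. Degradedness lets us drop the current output $Y_{3,i}$, which gives
\[
n(R_{12}+R_{13})\le\sum_i[I(U_i,T_i;Y_i)-I(U_i,T_i;S_i)].
\]
Finally,
\begin{align*}
nR_{12}&\le I(W_{12};Y^n,Y_3^n|W_{13},S^n)\\
&=\sum_i I(W_{12};Y_i|U_i,S_i,S^{i-1},Y^{i-1})\\
&\le\sum_i I(X_i;Y_i|U_i,S_i).
\end{align*}

Include a uniform time index in $U$. It is independent of $S$, so the subtracted terms are unchanged and the others do not decrease. We obtain \eqref{eq:d2}--\eqref{eq:d4} together with
\begin{equation}\label{eq:o1}
R_{12}\le I(X;Y|U,S).
\end{equation}

Let $R_{12}=0$. If the right side of \eqref{eq:d1} is nonnegative, the triple is in $\Rc_1$. Otherwise replace $T$ by a constant. This makes that side zero and increases the right side of \eqref{eq:d2}, proving part 2.

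For part 3, note that every $T$ satisfies
\begin{align}
&I(T;Y|U)-I(T;S|U)\nonumber\\
&\quad=I(T;Y|U,S)-I(T;S|U,Y)\le I(X;Y|U,S).\label{eq:inner}
\end{align}
The inner and outer bounds therefore agree whenever some $T$ attains equality. In the two stated cases, $T=Y$ and $T=X$ respectively do so. \hfill$\blacksquare$

\begin{remark}
If $S$ is a function of $Y$ and $R_{23}=0$, part 3 recovers \cite[Theorem~1]{DPS14}. For $C_0=0$ and $R_{12}>0$, the model is the degraded broadcast channel of \cite{Ste05}, whose general discrete case we do not resolve.
\end{remark}

\section{Gaussian SD-RCPM with Non-Causal CSI}\label{sec:gauss}
For Gaussian channels the restriction $R_{12}=0$ can be removed.

\begin{theorem}\label{th:gauss}
The capacity region of the degraded Gaussian SD-RCPM \eqref{eq:model} with an orthogonal relay link is the closure $\Rc_2$ of the set of nonnegative triples satisfying
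\begin{align}
R_{12}&\le I(X;Y|U,S),\label{eq:g1}\\
R_{12}+R_{13}&\le I(X;Y|U,S)+I(U;Y)-I(U;S),\label{eq:g2}\\
R_{13}+R_{23}&\le I(U;Y_3)-I(U;S)+C_0,\label{eq:g3}\\
R_{23}&\le C_0\label{eq:g4}
\end{align}
for some jointly Gaussian $(U,S,X)$ with $\E|X|^2\le P_1$, $I(U;S)<\infty$ and $\dim U\le\dim S+\dim X$.
\end{theorem}

\begin{remark}
No time sharing is needed. Each polytope in $\Rc_2$ is specified by two matrices, $\Cov(S,X)$ and $\Cov(S,X|U)$.
\end{remark}

The converse uses the following lemma. Call a triple $(U,S,X)$ \emph{admissible} if it is independent of $(Z,Z_d)$, the pair $(S,X)$ has finite second moments, and $h(S|U)>-\infty$. Here $S$ need not be Gaussian. With $Y,Y_3$ as in \eqref{eq:model}, define
\begin{gather*}
h_1=h(Y|S,U),\qquad h_2=h(S|Y,U),\\
h_3=h(S|U)-h(Y_3|U).
\end{gather*}
These are finite, because each output entropy lies between a noise entropy and a Gaussian upper bound.

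\begin{lemma}\label{lem:ext}
For every admissible triple there is a zero-mean Gaussian pair $(S^*,X^*)$, with covariance $K^*\preceq\Cov(S,X)$ and outputs $Y^*,Y_3^*$, such that $\Cov(S^*)$ is nonsingular and
\begin{gather*}
h_1\le h(Y^*|S^*),\qquad h_2\le h(S^*|Y^*),\\
h_3\le h(S^*)-h(Y_3^*).
\end{gather*}
\end{lemma}

\textit{Proof:} We may assume that $(S,X)$ has zero mean. Every term except $-h(Y_3|U)$ obeys a Gaussian maximum entropy bound. We therefore modify the triple, without decreasing any $h_j$, until $Y_3$ is nearly Gaussian given $U$.

\textit{1) Rotation:} Fix $\theta\in(0,\pi/2)$. Take two independent copies of $(U,S,X,Z,Z_d)$, and let $\bar U=(U^{(1)},U^{(2)})$. For each signal or noise vector $F$, put
\begin{align*}
F_+&=F^{(1)}\cos\theta+F^{(2)}\sin\theta,\\
F_-&=F^{(2)}\cos\theta-F^{(1)}\sin\theta.
\end{align*}
The four rotated noises have their original laws. They are independent of each other and of $(\bar U,S_\pm,X_\pm)$, and \eqref{eq:model} holds for each sign. Toss a fair coin $J\in\{+,-\}$, and set $(S',X')=(S_J,X_J)$ and
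\[
U'=\begin{cases}(J,\bar U,S_-),&J=+,\\ (J,\bar U,Y_{3+}),&J=-.\end{cases}
\]
The noises of sign $J$ are independent of $(U',S',X')$. Let $h_j'$ be the values for this new triple.

Since $Z_{d+}$ is independent of $(\bar U,S_\pm,Y_\pm)$, we may add $Y_{3+}$ to any conditioning below that contains $Y_+$. The rotation preserves joint entropies, so
\begin{align*}
2h_1&=h(Y_+|S_+,S_-,\bar U)+h(Y_-|Y_+,S_+,S_-,\bar U)\\
&\le h(Y_+|S_+,S_-,\bar U)+h(Y_-|S_-,Y_{3+},\bar U)=2h_1',\\
2h_2&=h(S_+|S_-,Y_+,Y_-,\bar U)+h(S_-|Y_+,Y_-,\bar U)\\
&\le h(S_+|Y_+,S_-,\bar U)+h(S_-|Y_-,Y_{3+},\bar U)=2h_2'.
\end{align*}
Expanding the finite quantity $I(S_-;Y_{3+}|\bar U)$ in two ways gives
\begin{multline*}
h(S_-|\bar U)-h(Y_{3+}|\bar U)\\
=h(S_-|Y_{3+},\bar U)-h(Y_{3+}|S_-,\bar U).
\end{multline*}
Consequently,
\begin{align*}
2h_3&=h(S_+|S_-,\bar U)+h(S_-|\bar U)\\
&\quad-h(Y_{3+}|\bar U)-h(Y_{3-}|Y_{3+},\bar U)=2h_3'.
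\end{align*}
In particular, the new triple is admissible.

\textit{2) Iteration:} For any admissible triple, let
\[
K=\E\Cov(S,X|U),\qquad V=Y_3-\E[Y_3|U],
\]
and $\Sigma=\E VV^{\mathsf T}$. Given $\bar U$, each rotated copy has the same average conditional covariances as the original. The law of total covariance then gives $K'\preceq K$ and
\begin{equation}\label{eq:drop}
\tr\Sigma-\tr\Sigma'\ge\tfrac12\Delta,\qquad
\Delta=\E\bigl|\E[V_-|\bar U,V_+]\bigr|^2.
\end{equation}
Repeat step 1 with a fixed angle. By \eqref{eq:drop}, the successive values of $\Delta$ are summable, so some iterate has $\Delta\le\theta^4$.

Choose such an iterate for each $\theta=1/m$, starting each time from the original triple. Along a subsequence, its matrix $K$ converges to some $K^*\preceq\Cov(S,X)$. Let $(S^*,X^*)\sim\mathcal N(0,K^*)$, so that $\Sigma\to\Sigma^*=\Cov(Y_3^*)$. From now on, unstarred variables belong to the chosen iterates, and limits are along this subsequence.

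The variables $|V|^2$ are uniformly integrable. To see this, note that given the coin tosses, the output of an iterate is $\sum_k a_kY_3^{(k)}$, where $\sum_k a_k^2=1$ and the $Y_3^{(k)}$ are independent copies of the original output. For any $\eta>0$, write that output as a bounded centered vector plus a centered vector of second moment at most $\eta$. The corresponding weighted sums have, respectively, uniformly bounded fourth moment and second moment at most $\eta$. Both properties survive subtracting conditional means, which proves the claim.

\textit{3) Convergence of $Y_3$:} Let $\phi_U(t)=\E[e^{it\cdot V}|U]$, $\phi=\E\phi_U$ and $\kappa=\tan\theta$. We have
\[
\frac{V_+}{\cos\theta}=V^{(1)}+\kappa V^{(2)},\qquad
\frac{V_-}{\cos\theta}=V^{(2)}-\kappa V^{(1)}.
\]
By the definition of $\Delta$, the vector
\[
\E\bigl[V_-\,e^{it\cdot V_+/\cos\theta}\,\big|\,U^{(1)}\bigr]
\]
has mean norm at most $\sqrt\Delta\le\theta^2$. Evaluate it using the independence of the copies, and divide by $\sin\theta$:
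\begin{equation}\label{eq:stein}
\E\Bigl|\phi(\kappa t)\nabla\phi_U(t)-\phi_U(t)\frac{(\nabla\phi)(\kappa t)}{\kappa}\Bigr|\le\frac{\theta^2}{\sin\theta}.
\end{equation}
For fixed $t$ we have $\phi(\kappa t)\to1$. Uniform integrability also gives
\[
\Bigl|\frac{(\nabla\phi)(\kappa t)}{\kappa}+\Sigma t\Bigr|
\le|t|\,\E\bigl[|V|^2\min\{2,\kappa|t||V|\}\bigr]\to0.
\]
Since $\E|\nabla\phi_U|\le\E|V|$ is bounded, \eqref{eq:stein} implies
\[
\E|\nabla\phi_U(t)+\phi_U(t)\Sigma^*t|\to0.
\]
The left side is bounded on bounded sets of $t$. Integrate the derivative of $r\mapsto e^{r^2t^{\mathsf T}\Sigma^*t/2}\phi_U(rt)$ over $[0,1]$ and use dominated convergence. This yields
\[
\E\bigl|\phi_U(t)-e^{-t^{\mathsf T}\Sigma^*t/2}\bigr|\to0\quad\text{for every }t.
\]

Let $p_U$ be the conditional density of $V$, and $p^*$ the density of $Y_3^*$. Both laws contain the independent summand $Z_3$. Hence both characteristic functions are dominated by that of $Z_3$, which is integrable. Fourier inversion gives
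\[
\E\sup_y|p_U(y)-p^*(y)|\to0.
\]
Both densities are also at most the maximum $M$ of the density of $Z_3$. The function $x\log(M/x)$ is continuous and nonnegative on $[0,M]$. Fatou's lemma, applied to $\int\E[p_U\log(M/p_U)]\,dy$, now gives
\begin{equation}\label{eq:liminf}
\liminf h(Y_3|U)\ge h(Y_3^*).
\end{equation}

\textit{4) The remaining terms:} The maximum entropy bound gives $\limsup h(S|U)\le h(S^*)$. Since $h(S|U)\ge h_3+h(Z_3)$ and $h_3$ never changes, $\Cov(S^*)$ is nonsingular. Together with \eqref{eq:liminf}, this proves the bound on $h_3$.

Let $L$ be the regression matrix of $Y^*$ on $S^*$. Then
\[
h(Y|S,U)\le\tfrac12\log\det\bigl(2\pi e\,\E\Cov(Y-LS|U)\bigr),
\]
and the right side tends to $h(Y^*|S^*)$. Exchanging $S$ and $Y$ gives $\limsup h(S|Y,U)\le h(S^*|Y^*)$. Since $h_1$ and $h_2$ never decrease, the lemma follows. \hfill$\blacksquare$

\textit{Proof of Theorem~\ref{th:gauss}:}

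\textit{Achievability:} Given a Gaussian triple, let $X_b=X-\E[X|U,S]$. Then $Y=AX_b+\Xi+Z$, where $\Xi$ is a function of $(U,S)$ and $X_b$ is independent of $(U,S)$. As in vector DPC \cite{Cos83,YC04}, let $F$ be the regression matrix of $X_b$ on $AX_b+Z$, and put $T=X_b+F\Xi$. The vector
\[
T-FY=X_b-F(AX_b+Z)
\]
is independent of $(Y,U,S)$, so $I(T;S|U,Y)=0$. Given $(U,S)$, the variables $T$ and $X$ determine each other. Thus equality holds in \eqref{eq:inner}, and \eqref{eq:d1}--\eqref{eq:d4} become \eqref{eq:g1}--\eqref{eq:g4}. Part 1 of Theorem~\ref{th:dm} applies through the usual discretization with an input cost \cite[Secs.~3.4 and 7.7]{EK11}.

\textit{Converse:} The converse in Section~\ref{sec:dm} remains valid. The positive terms in \eqref{eq:gp} are finite by the power constraint, and their sum bounds the sum of the subtracted terms. Using \eqref{eq:o1} and \eqref{eq:inner}, we obtain \eqref{eq:g1}--\eqref{eq:g4}, up to a vanishing error, for an admissible triple in which $S$ has its given law and $\E|X|^2\le P_1$. The first three right sides equal
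\begin{gather*}
h_1-h(Z),\qquad h_2+h(Y)-h(S)-h(Z),\\
h_3+h(Y_3)-h(S)+C_0.
\end{gather*}
Take $(S^*,X^*)$ from Lemma~\ref{lem:ext}, and an independent vector $U_g\sim\mathcal N(0,\Cov(S,X)-K^*)$. Define
\[
(S_g,X_g)=U_g+(S^*,X^*).
\]
This Gaussian triple has the correct state law, meets the power constraint and has $I(U_g;S_g)<\infty$. By the lemma, its values of $h_1,h_2,h_3$ are at least the original ones. Its values of $h(Y)$ and $h(Y_3)$ are also at least the original ones, since the covariances agree. Hence all three bounds hold for it at once. \hfill$\blacksquare$

\begin{remark}
Suppose the relay is required to decode $W_{13}$ as well. Then the converse can start from $I(W_{13};Y_3^n)$, $I(W_{12},W_{13};Y^n)$ and $I(W_{12};Y^n|W_{13},S^n)$. These, like the coding scheme, depend only on the two marginal channels. Theorems~\ref{th:dm} and \ref{th:gauss} then hold under stochastic degradedness, which allows independent noises at the two receivers.
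\end{remark}

\section{Gaussian Example}\label{sec:ex}
Let the source know the state perfectly, let the relay be uninformed, and let
\begin{equation}\label{eq:scalar}
Y_2=X_1+S+Z_2,\qquad Y_3=Y_2+Z_d.
\end{equation}
The variances of $S$, $Z_2$ and $Z_d$ are $Q$, $N_2$ and $N_3-N_2$. We assume $P_1,Q>0$ and $N_3>N_2>0$.

\begin{corol}\label{cor:scalar}
The capacity region of \eqref{eq:scalar} with an orthogonal relay link consists of the nonnegative triples with $R_{23}\le C_0$ and
\begin{align*}
R_{12}&\le\Cg(P_b/N_2),\\
R_{12}+R_{13}&\le\Cg(P_b/N_2)+g(N_2),\\
R_{13}+R_{23}&\le g(N_3)+C_0,
\end{align*}
for some real $\sigma,\tau$ and $P_a,P_b\ge0$ with $\sigma^2+P_a+P_b\le P_1$. Here $q=\sqrt Q+\sigma$ and
\begin{equation}\label{eq:g}
g(N)=\frac12\log\frac{P_a+P_b+q^2+N}{(P_b+N)(1+\tau^2)+(q-\tau\sqrt{P_a})^2}.
\end{equation}
\end{corol}

\textit{Proof:} In Theorem~\ref{th:gauss}, keep $\Cov(S,X)$ fixed and multiply $\Cov(S,X|U)$ by a factor above one. None of $\Var(Y_2|S,U)$, $\Var(S|Y_2,U)$ and $\Var(S|U)/\Var(Y_3|U)$ decreases. We may therefore scale until the difference of the two matrices has rank at most one, so a scalar $U$ suffices. After normalizing $U$,
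\[
U=G+\tau\frac{S}{\sqrt Q},\qquad X=\sigma\frac{S}{\sqrt Q}+\sqrt{P_a}\,G+X_b,
\]
where $G\sim\mathcal N(0,1)$, $X_b\sim\mathcal N(0,P_b)$ and $S$ are independent. Direct evaluation gives $I(X;Y_2|U,S)=\Cg(P_b/N_2)$ and $I(U;Y_k)-I(U;S)=g(N_k)$. The union is closed because $g\to-\infty$ as $|\tau|\to\infty$, uniformly in the other parameters. \hfill$\blacksquare$

Thus the outer layer uses generalized DPC \cite{ZV07}, with partial cancellation $\sigma$ and coefficient $\tau$. The inner layer uses Costa's coefficient for the relay.

Now let $R_{12}=R_{23}=0$ and $C_k=\Cg(P_1/N_k)$ for $k=2,3$. Without a state, the capacity is $\min\{C_2,C_3+C_0\}$ \cite{CE79}. Define
\[
\Gamma(N,M)=\frac12\log\frac{P_1+Q+M}{M+Q(N^2+P_1M)/(P_1+N)^2},
\]
the GP rate at noise level $M$ of Costa's code designed for level $N$.

\begin{theorem}\label{th:loss}
The single-message capacity of \eqref{eq:scalar} with an orthogonal relay link is strictly below $\min\{C_2,C_3+C_0\}$ if and only if $C^-<C_0<C^+$, where
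\begin{align*}
C^-&=\Gamma(N_3,N_2)-C_3,\\
C^+&=C_2-\max\{0,\Gamma(N_2,N_3)\}.
\end{align*}
Otherwise it equals that value. Moreover, $C^-<C_2-C_3<C^+$.
\end{theorem}

\textit{Proof:} Put $b_2=\Cg(P_b/N_2)+g(N_2)$ and $b_3=g(N_3)$. By Corollary~\ref{cor:scalar}, the capacity is $\max\min\{b_2,b_3+C_0\}$, and the maximum is attained. Let $P=P_a+P_b$ and $\tau_N=q\sqrt{P_a}/(P+N)$. Completing the square in \eqref{eq:g} gives
\[
2^{-2g(N)}=\frac{P_b+N}{P+N}+\frac{P+N}{P+q^2+N}(\tau-\tau_N)^2.
\]

Hence $b_3\le C_3$, with equality only for $\sigma=P_b=0$, $P_a=P_1$ and $\tau=\tau_{N_3}$. At that point $b_2=\Gamma(N_3,N_2)$. So for $C_0\le C_2-C_3$, the rate $C_3+C_0$ is attained exactly when $C_0\le C^-$.

Likewise $b_2\le C_2$, with equality exactly when $\sigma=0$, $P=P_1$ and $\tau=\tau_{N_2}$. On this set, the numerator in \eqref{eq:g} at $N=N_3$ is constant, and the denominator is
\begin{multline*}
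\frac{(P_b+N_2)(P_1+Q+N_2)}{P_1+N_2}\\
+(N_3-N_2)\Bigl(1+\frac{Q(P_1-P_b)}{(P_1+N_2)^2}\Bigr).
\end{multline*}
This is affine in $P_b$, so $b_3$ is largest at $P_b=0$ or $P_b=P_1$. Its values there are $\Gamma(N_2,N_3)$ and $0$. So for $C_0\ge C_2-C_3$, the rate $C_2$ is attained exactly when $C_0\ge C^+$.

Finally, the two equality conditions cannot hold together, because $\tau_{N_2}\ne\tau_{N_3}$ when $P_a=P_1$. This gives the strict inequalities. \hfill$\blacksquare$

For example, take $P_1=Q=N_3=10$ and $N_2=1$, the values used in \cite[Fig.~1]{AMA10}. Then $C^-\approx0.743$ and $C^+\approx1.375$ bits. If instead
\[
N_3\ge P_1+2N_2+(P_1+N_2)^2/Q,
\]
then $\Gamma(N_2,N_3)\le0$ and $C^+=C_2$. In this case, reaching the rate $C_2$ takes as much link capacity as if the destination could not hear the source at all.

The loss also occurs when the relay shares the source's band. Consider
\begin{equation}\label{eq:inband}
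Y_2=X_1+S+Z_2,\qquad Y_3=Y_2+X_2+Z_d,
\end{equation}
with the same variances, average relay power $P_2$, one message $W$, no separate link, and CSI only at the source.

\begin{theorem}\label{th:inband}
If $Q>0$ and $0<P_2\le P_1(N_3-N_2)/N_2$, the capacity of \eqref{eq:inband} is strictly below its state-free value.
\end{theorem}

\textit{Proof:} In this range, the state-free capacity $R$ satisfies \cite[Theorem~5]{CE79}
\[
\nu:=2^{-2R}=\frac{N_2}{(1-\rho^2)P_1+N_2}=\frac{N_3}{P_c+N_3}
\]
for some $\rho\in[0,1)$, where $P_c=P_1+P_2+2\rho\sqrt{P_1P_2}$. Suppose that reliable codes for \eqref{eq:inband} have rates tending to $R$. Pass to a subsequence on which the time-averaged second moments of $(S,X_1,X_2)$ converge.

In the limit, let $p_1\le P_1$ and $p_2\le P_2$ be the powers of $X_1,X_2$ after linear regression on $S$. Let $r$ be the correlation coefficient of the residuals, taken as zero if either vanishes. The cut-set bounds with $S$ revealed give
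\[
(1-r^2)p_1\ge(1-\rho^2)P_1,\quad p_1+p_2+2r\sqrt{p_1p_2}\ge P_c.
\]
The first implies $r^2p_1\le\rho^2P_1$. The second then forces $p_1=P_1$, $p_2=P_2$ and $r=\rho$. In particular, both inputs are asymptotically uncorrelated with $S$.

Let $V_t=Y_2^n+X_2^n+\sqrt t\,G^n$, where $G^n$ is independent standard Gaussian noise, and put
\[
f_n(t)=(2\pi e)^{-1}2^{2h(V_t|W)/n}.
\]
The entropy power of a random vector plus white Gaussian noise is concave in the noise variance \cite{Cos85}. Geometric means of nonnegative concave functions are concave, so $f_n$ is concave. We bound it using
\[
h(V_t|W)=h(S^n)+h(V_t|W,S^n)-h(S^n|W,V_t).
\]
Conditioning each symbol on the past noises gives
\[
h(V_t|W,S^n)\ge\tfrac n2\log2\pi e(N_2+t).
\]
Bounding $h(S^n|W,V_t)$ by linear estimation of $S_i$ from $V_{t,i}$, we get
\[
\liminf f_n(t)\ge N_2+t+Q\frac{N_2+t}{P_c+N_2+t}.
\]
At $t=0$ we can do better. The relay is strictly causal, so $V_0$ determines $(Y_2^n,X_2^n)$ recursively. Estimating $S_i$ from $(Y_{2,i},X_{2,i})$ gives $\liminf f_n(0)\ge N_2+Q\nu$.

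Put $d=N_3-N_2$. Since $(N_2+2d)/(P_c+N_2+2d)>\nu$, concavity on $[0,2d]$ yields
\[
\liminf f_n(d)>N_3+Q\nu=\nu(P_c+Q+N_3).
\]
But $(W,V_d)$ has the law of $(W,Y_3^n)$, and the average power of $Y_3^n$ tends to $P_c+Q+N_3$. Hence $\limsup\frac1nI(W;Y_3^n)<R$, which contradicts Fano's inequality. \hfill$\blacksquare$

\begin{remark}
An upper bound stated without full proof in \cite{ZV08} would also imply a loss for \eqref{eq:inband}. As $Q\to\infty$, however, it is said there to give $\Cg(P_1/N_3)$, which the later scheme of \cite{ZSPV13} exceeds for small $N_2$. We do not use that bound.
\end{remark}

\section{Conclusion}
For the degraded SD-RCPM with an orthogonal relay link and partial non-causal CSI, we found the capacity region of the vector Gaussian channel with nonsingular noise. We also found that of the discrete channel without a source-to-relay message. In the scalar Gaussian case, an uninformed relay causes a loss exactly on an explicit interval of link capacities. The general discrete region with $R_{12}>0$ and the exact capacity with an in-band relay are not settled here.

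\end{document}
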